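\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\def\la{\langle}
\def\ra{\rangle}
\def\cA{{\cal A}}
\def\cD{{\cal D}}
\def\ii{{\rm i}}
\def\e{\epsilon}
\def\hq{\hat q}
\def\hs{\hat s}
\def\one{{\bf 1}}
\def\pf#1{\medskip\noindent{\it #1}\ }
\def\qed{\hfill$\Box$\medskip}

\title{A central limit theorem in total variation\\ for the overlaps of the Gardner model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the overlaps of uniformly chosen solutions of the Gardner problem on the sphere, with hard constraints, for every margin $k\ge0$ and every density $0<\alpha<\alpha_c(k)$. For sub-Gaussian patterns, including $\pm1$ patterns, the rescaled overlaps are shown to be within $N^{-1/2+\e}$ in total variation of a Gaussian family. Its covariance is explicit and does not depend on the law of the patterns.
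\end{abstract}

\section{Introduction and Main Results}

Let $\xi^1,\dots,\xi^p\in{\bf R}^N$ be random patterns. Their components are independent copies of a variable $\xi_*$ such that
\begin{equation}\label{subg}
E\xi_*=0,\qquad E\xi_*^2=1,\qquad Ee^{t\xi_*}\le e^{C_0t^2}\quad(t\in{\bf R}).
\end{equation}
Let $\sigma$ be the uniform probability on the sphere $\Sigma_N=\{J:(J,J)=N\}$. The Gardner problem \cite{G} concerns the set of solutions of $p$ random inequalities and its volume,
\begin{equation}\label{model}
\Omega=\{J\in\Sigma_N:\ S_\mu>k\ \mbox{for all }\mu\le p\},\qquad
S_\mu=N^{-1/2}(\xi^\mu,J),\qquad \Theta_{N,p}(k)=\sigma(\Omega).
\end{equation}
Throughout, $k\ge0$ and $\alpha=p/N$. With a standard Gaussian variable $z$ put
$$
\alpha_c(k)=\frac1{E(z+k)_+^2},\qquad H(x)=P\{z>x\},\qquad \cA(x)=-\frac{H'(x)}{H(x)}.
$$
For $\alpha<\alpha_c(k)$ Gardner computed the limit of $N^{-1}\log\Theta_{N,p}(k)$ by the replica method. Her answer is expressed through the solution $q=q(\alpha)\in[0,1)$ of
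\begin{equation}\label{RS}
q=\alpha(1-q)E\cA^2(x_q),\qquad x_q=\frac{k+z\sqrt q}{\sqrt{1-q}}.
\end{equation}
The formula was proved by Shcherbina and Tirozzi \cite{ST1}; see also \cite[Chapters 3 and 8]{T}. They replace the constraints by a smooth potential and the sphere by a Gaussian weight, which gives the following Hamiltonian on ${\bf R}^N$, with parameters $\varepsilon,z_0>0$ and a Gaussian field ${\bf h}$:
\begin{equation}\label{soft}
-\sum_\mu\log H\Big(\frac{k-S_\mu}{\sqrt\varepsilon}\Big)+({\bf h},J)+\frac{z_0}2(J,J).
\end{equation}
In \cite{ST2} they studied the overlaps $R_{l,l'}=N^{-1}(J^l,J^{l'})$ of independent samples (replicas) $J^1,J^2,\dots$ from the Gibbs measure $\la\cdot\ra$ of this Hamiltonian.

\begin{theorem}[\cite{ST2}]\label{t1}
Let the patterns be Gaussian, $\alpha<2$, $k>0$, $\varepsilon\le\varepsilon^*(\alpha,k)$ and $z_0\le\varepsilon^{-1/3}$. For the Hamiltonian (\ref{soft}) and each $n$, the array $\{\sqrt N(R_{l,l'}-E\la R_{l,l'}\ra)\}_{l<l'\le n}$ has a Gaussian limit in distribution.
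\end{theorem}

The proof of Theorem \ref{t1} uses strong convexity on ${\bf R}^N$, Gaussian integration by parts, and bounds on derivatives of the potential which diverge as $\varepsilon\to0$. It therefore gives no information on the fluctuations in the model (\ref{model}) itself, or on binary patterns. We treat the model (\ref{model}) for all patterns satisfying (\ref{subg}).

From now on the replicas are uniform on $\Omega$, and $\la\cdot\ra$ is the average over them. Whenever a partition function vanishes, the corresponding measure is defined to be $\sigma$. Put $\dot J=J-\la J\ra$ and, as in \cite{T,ST2},
\begin{equation}\label{T}
T_{l,l'}=\frac{(\dot J^l,\dot J^{l'})}{\sqrt N},\qquad T_l=\frac{(\dot J^l,\la J\ra)}{\sqrt N},\qquad
\dot q=\sqrt N(\la R_{1,2}\ra-q),
\end{equation}
so that
$$X_{l,l'}:=\sqrt N(R_{l,l'}-q)=T_{l,l'}+T_l+T_{l'}+\dot q .$$
With $s=1-q$, and with $\cA,\cA'$ evaluated at $x_q$, define
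$$
\Lambda=1-\alpha E\cA'^2,\qquad D=2\alpha E\{\cA^2(1-\cA')\},\qquad V=\alpha\,{\rm Var}(\cA^2),
$$
\begin{equation}\label{ABC}
A_*=\frac{s^2}\Lambda,\qquad B_*=\frac{s^2D}{2\Lambda(\Lambda+D)},\qquad
C_*=\frac{s^2(V+D^2/\Lambda)-2q^2}{(\Lambda+D)^2}.
\end{equation}
Our main result is the following.

\begin{theorem}\label{t2}
Assume (\ref{subg}). Fix $k\ge0$ and $0<\alpha_0\le\alpha_1<\alpha_c(k)$, and let $\alpha=p/N\in[\alpha_0,\alpha_1]$. Then $A_*,B_*,C_*$ are strictly positive. Let $\gamma_{l,l'}$ $(l<l')$, $\gamma_l$ $(l\ge1)$ and $\gamma_0$ be independent centred Gaussian variables with variances $A_*$, $B_*$ and $C_*$ respectively, and put $v_{l,l'}=\gamma_{l,l'}+\gamma_l+\gamma_{l'}+\gamma_0$. For every $n\ge2$ and $\e>0$,
\begin{equation}\label{TV}
\sup_{\cal B}\Big|E\big\la\one\{(X_{l,l'})_{l<l'\le n}\in{\cal B}\}\big\ra-P\{(v_{l,l'})_{l<l'\le n}\in{\cal B}\}\Big|\le CN^{-1/2+\e},
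\end{equation}
where the supremum is over all Borel sets. For every polynomial ${\cal P}$,
\begin{equation}\label{mom}
\Big|E\big\la{\cal P}(\{T_{l,l'}\},\{T_l\},\dot q)\big\ra-E{\cal P}(\{\gamma_{l,l'}\},\{\gamma_l\},\gamma_0)\Big|\le CN^{-1/2+\e}.
\end{equation}
The constants do not depend on $N$ or $p$.
\end{theorem}

\begin{remark}
The covariance of two variables $v_{l,l'}$ is $A_*+2B_*+C_*$, $B_*+C_*$ or $C_*$, according as they share two, one or no indices. No higher cumulant of $\xi_*$ appears in it. By (\ref{mom}), $E\la R_{1,2}\ra=q+O(N^{-1+\e})$, so (\ref{TV}) also holds with the centring of Theorem \ref{t1}. If ${\cal P}$ does not involve $\dot q$, then (\ref{mom}) for two disjoint groups of replicas gives ${\rm Var}\la{\cal P}\ra=O(N^{-1/2+\e})$. Thus $T_{l,l'}$ and $T_l$ are asymptotically Gaussian for typical fixed patterns. We make no new claim about the auxiliary Hamiltonian (\ref{soft}), or about $k<0$.
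\end{remark}

For the Sherrington--Kirkpatrick model, central limit theorems for overlaps are due to Talagrand \cite[Chapter 1]{T} and to Guerra and Toninelli \cite{GT}. Later results cover the de Almeida--Thouless region \cite{KN}, the Nishimori line \cite{CCM1} and the Ghatak--Sherrington model \cite{SW}. As recalled in \cite{ST2}, Talagrand also treated the Gardner--Derrida model at small density. Recent work on related models includes the free energy for smooth concave potentials \cite{CCM2}, the fluctuations of the free energy for even activations \cite{DGHL}, and the fluctuations of linear functionals of smooth, strongly convex estimators \cite{Lo}. To our knowledge Theorem \ref{t1} remains the closest result to Theorem \ref{t2}.

The proof uses two features of the model. First, for $k\ge0$ the set $\Omega$ is geodesically convex, so concentration of measure holds directly on the sphere. Second, integration by parts on the sphere expresses the overlap as a sum over the constraints, so one only needs to remove one pattern at a time. The effect of a pattern is described by a local limit theorem with small {\it relative} error (Proposition \ref{p4}). This is what permits hard constraints and discrete patterns.

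Several ideas are borrowed. The cavity method and the decomposition (\ref{T}) come from \cite{T,ST2}. For the addition of constraints one at a time see \cite{T,PX}. Gaussian approximation of random projections is studied pointwise in \cite{EK} and for cavity fields in \cite{WT}, and the smoothing of lattice variables by generic coefficients appears in \cite{KS}. Lemma \ref{l2} is a recursive moment estimate of the kind used in \cite{LS}. We finish with the generator form of Stein's method \cite{Go}; Stein's method was applied to spin glasses in \cite{Ch}.

Below $N$ is large, $L=\log N$, and $c,C$ are positive constants independent of $N,p$. An event holds {\it with overwhelming probability} (w.o.p.) if its complement has probability $O(N^{-r})$ for every $r$. As in random matrix theory, $U\prec y$ or $U=O_\prec(y)$ means that $|U|\le N^\e y$ w.o.p.\ for every $\e>0$. Such bounds are always uniform in the indices, in $p$, and in the measures and test functions considered. If $U\prec y$ with deterministic $y\ge N^{-C}$, and $EU^2\le N^C$, then $E|U|\prec y$. We write $U\simeq U'$ for $U-U'\prec N^{-1/2}$, and $\|U\|_r=(E|U|^r)^{1/r}$.

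The first stage of the proof is the following a priori estimate.

\begin{proposition}\label{p1}
Under the assumptions of Theorem \ref{t2} there is $K$ such that $\Theta_{N,p}(k)\ge e^{-KN}$ w.o.p. Moreover, $\dot q\prec1$ and $\max_i|\la J_i\ra|\prec1$.
\end{proposition}

We rely on two published inequalities. The first is the Riemannian Pr\'ekopa--Leindler inequality \cite{CMS}. The Ricci curvature of $\Sigma_N$ is $(N-2)/N\ge1/2$, so it gives the following. Let $f_0,f_1,f_2\ge0$ be integrable, and let $d$ be the geodesic distance. If
\begin{equation}\label{PL}
f_0(w)\ge e^{-d(x,y)^2/16}\sqrt{f_1(x)f_2(y)}
\end{equation}
whenever $w$ is a geodesic midpoint of $x$ and $y$, then $(\int f_0d\sigma)^2\ge\int f_1d\sigma\int f_2d\sigma$.

The second is the moment form of the Efron--Stein inequality \cite[Theorem 2]{BBLM}. If $F$ is a function of independent variables, and $F^{(i)}$ is obtained by resampling the $i$th of them, then
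\begin{equation}\label{ES}
\|F-EF\|_r\le C_r\Big\|\Big(\sum_i|F-F^{(i)}|^2\Big)^{1/2}\Big\|_r\qquad(r\ge2).
\end{equation}

\section{Proof of Main Results}

We start with three propositions, which are proved in Section 3.

For $0\le t<1$ define the following functions of $u\in{\bf R}$:
$$
g(u)=\log H\Big(\frac{k-u}{\sqrt{1-t}}\Big),\qquad h_1=g',\qquad h_2=u-kt+(1-t)g'.
$$
Let $[\,\cdot\,]_t$ be the average over a centred Gaussian $u$ of variance $t$, and put $\Psi(t)=(1-t)^2[g'^2]_t$. Equation (\ref{RS}) reads $q=\alpha\Psi(q)$. Recall that $\cA'=\cA(\cA-x)\in(0,1)$. Hence $g'$ is positive and decreasing, and all derivatives of $g$ grow at most polynomially, uniformly for $t\le1-c$. At $t=q$ put
$$
e_0=[g'^2(h_1h_2-\Psi(q))]_q,\quad e_1=[g'h_1'h_2]_q,\quad e_2=[g'h_1h_2']_q,\quad e_3=[h_1'h_2']_q.
$$

\begin{proposition}\label{p2}
(i) The function $\Psi$ is smooth and bounded on $[0,1)$, and $[h_1h_2]_t=\Psi(t)$. For $0\le\alpha\le\alpha_1$ equation (\ref{RS}) has a unique solution. It is continuous in $\alpha$, positive for $\alpha>0$, and bounded by some $\bar q<1$. Also $|t-q|\le C|t-\alpha\Psi(t)|$ for all $t\in[0,1)$.

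(ii) For $0<\alpha\le\alpha_1$ the numbers $\Lambda,D,A_*,B_*,C_*$ are positive, and
\begin{equation}\label{id1}
1+\alpha[kg'-g'']_q=1/s,\qquad 1-\alpha\Psi'(q)=\Lambda+D,\qquad 1+\alpha k[g']_q-\alpha e_3=\Lambda/s,
\end{equation}
\begin{equation}\label{id2}
2\alpha e_2=D/s,\qquad \alpha(e_1+e_2)=D-q\Lambda/s,\qquad \alpha e_0=V+qD/s-2q^2/s^2.
\end{equation}
\end{proposition}

To avoid boundary integrals we smooth the constraints on the very small scale $\eta=e^{-\sqrt N}$. Let $\theta_\eta$ be the distribution function of the sum of two independent variables uniform on $[0,\eta/2]$. It is $C^1$, nondecreasing and log-concave. It vanishes on $(-\infty,0]$ and equals $1$ on $[\eta,\infty)$. The {\it smoothed measure} has density $\Theta^{-1}\prod_\mu\theta_\eta(S_\mu-k)$ with respect to $\sigma$, where $\Theta\le\Theta_{N,p}(k)$ is the normalisation. At the end of the proof of Proposition \ref{p1} we show that it differs negligibly from the uniform measure on $\Omega$.

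Call a probability $\la\cdot\ra$ on $\Sigma_N$ {\it $K$-regular} if its density with respect to $\sigma$ is at most $e^{KN}$ and
\begin{equation}\label{conc}
\la e^{t(F-\la F\ra)}\ra\le e^{2t^2}\qquad\mbox{for all $t\in{\bf R}$ and all 1-Lipschitz }F.
\end{equation}
For such a measure put $m=\la J\ra$, $\hq=|m|^2/N$ and $\hs=1-\hq$, and define $\dot J,T_l,T_{l,l'}$ as in (\ref{T}). A measurable function $f$ of a fixed number $n$ of replicas is {\it admissible} if $|f|\le e^{L^2}$ and $\la\one\{|f|>1\}\ra\le e^{-L^5}$. Constants may depend on $K$ and $n$ unless we say otherwise.

\begin{proposition}\label{p3}
(i) The uniform measure on $\Omega$ and the smoothed measure are $K$-regular whenever their normalisations are at least $e^{-KN}$.

(ii) For a $K$-regular measure $\hs\ge c$. Outside a set of measure $e^{-cL^6}$, all the quantities $|\dot J_i^l|$, $|T_l|$, $|T_{l,l'}|$ with $i\le N$ and distinct $l,l'\le n$ are at most $L^3$.

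(iii) Suppose also that $\max_i|m_i|\le N^\e$. Let $\Pi=\sum_ix_ix_i'x_i''$, where each of $x,x',x''$ is a replica or the vector $m$. Then $N^{-1/2-3\e}(\Pi-\la\Pi\ra)$ is admissible.
\end{proposition}

Now fix a nonrandom $K$-regular measure and a new random pattern $\xi$. Put
$$S^l=N^{-1/2}(\xi,J^l),\qquad u=N^{-1/2}(\xi,m),\qquad \dot S^l=S^l-u.$$
Let $\phi$ be the centred Gaussian density of variance $\hs$, and define
$$
\varrho_f(y)=\Big\la f\prod_{l\le n}\frac{\theta_\eta'(\dot S^l-y_l)}{\phi(y_l)}\Big\ra,\qquad y\in{\bf R}^n.
$$
For $n=1$, $f=1$ we write simply $\varrho$. We shall insert a factor $\omega=1$ or $\omega=\xi_1$ into expectations. The corresponding correction terms $Q_\omega(u,y)$ are
$$
Q_1=\sum_{l<l'}T_{l,l'}\frac{y_ly_{l'}}{\hs^2}+\sum_lT_l\Big(\frac{uy_l}{\hq\hs}-\frac{y_l^2}{\hs^2}+\frac1{\hs}\Big),\qquad
Q_{\xi_1}=\frac{m_1u}{\hq}+\sum_l\dot J_1^l\frac{y_l}{\hs}.
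$$
For $x\in{\bf R}^n$ the vector $x-u$ has coordinates $x_l-u$.

\begin{proposition}\label{p4}
Let $f$ be admissible and independent of $\xi$.

(i) For every $r$,
$$\Big\|\sup_{|y|_\infty\le2L^2}|\varrho_f(y)-\la f\ra|\Big\|_r\le C_rL^CN^{-1/2}.$$

(ii) Let $0<\e<1/20$, $\hq\ge c$ and $\max_i|m_i|\le N^\e$. If $\omega=1$, assume also that
$|\sum_i\la J_i^lJ_i^{l'}J_i^{l''}\ra|\le N^{1/2+\e}$ for all $l,l',l''\le3$. Let $\psi$ be smooth and supported in $[-2L,2L]$, with $|\psi^{(j)}|\le L^{C_j}$ for all $j\ge0$. Then, for $|x|_\infty\le L^2$,
$$
E\{\omega\psi(u)\varrho_f(x-u)\}=\Big[\psi(u)\big\la f\,\big(E\omega+N^{-1/2}Q_\omega(u,x-u)\big)\big\ra\Big]_{\hq}+O(N^{-1+C\e}),
$$
with an absolute constant $C$ in the exponent. This includes the case $n=0$, $\varrho_f=f=1$.
\end{proposition}

We use this to describe the addition of one constraint. Put $Z=\la\theta_\eta(S-k)\ra$ and
$$
I_0(f)=Z^{-n}\Big\la f\prod_{l\le n}\theta_\eta(S^l-k)\Big\ra,\qquad
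I_1(f)=Z^{-n}\Big\la f\,\theta_\eta'(S^1-k)\prod_{2\le l\le n}\theta_\eta(S^l-k)\Big\ra,
$$
and $I_2(f)=I_1((S^2-k)f)$. All three are set to zero if $Z=0$. Take $g$ at $t=\hq$, and let $P_u(dx)=e^{-g(u)}\phi(x-u)\one_{x>k}dx$. This is a probability measure with mean $u+\hs g'(u)$. The measures
$$
W_0=P_u^{\otimes n},\qquad W_1=g'(u)\,\delta_k\otimes P_u^{\otimes(n-1)},\qquad W_2=(x_2-k)W_1
$$
have masses $w_0=1$, $w_1=g'$ and $w_2=g'\cdot(u-k+\hs g')$. Note that $w_2+k\hs w_1=h_1h_2$.

\begin{lemma}\label{l1}
For admissible $f$ and $j=0,1,2$,
\begin{equation}\label{first}
Ze^{-g(u)}\simeq1,\qquad I_j(f)\simeq w_j(u)\la f\ra.
\end{equation}
Moreover, there are variables $\tilde I_j(f)=I_j(f)+O_\prec(N^{-1})$ with $\|\tilde I_j(f)\|_2\prec1$ such that, under the assumptions of Proposition \ref{p4}(ii),
\begin{equation}\label{second}
E\{\omega\tilde I_j(f)\}=E\omega\,[w_j]_{\hq}\la f\ra+N^{-1/2}\Big\la f\Big[\int Q_\omega(u,x-u)W_j(dx)\Big]_{\hq}\Big\ra+O(N^{-1+C\e}).
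\end{equation}
\end{lemma}

\pf{Proof.}
W.o.p.\ $|u|\le L$ and $|\xi|^2\le2N$. Then $e^{g(u)}\ge e^{-CL^2}$, and $\la\one\{S>L^2\}\ra\le e^{-cL^4}$ by (\ref{conc}). By Proposition \ref{p4}(i) we also have $\la\theta_\eta'(S-k)\ra\le C$ w.o.p. In $Z$ and $I_j$ substitute
$$\theta_\eta(S-k)=\int_k^{L^2}\theta_\eta'(S-x)dx+\theta_\eta(S-L^2).$$
Since the replicas are independent, the terms containing $\theta_\eta(S-L^2)$ contribute at most $e^{CL^2-cL^4}$, even after division by $e^{ng(u)}$. Replacing the factor $S^2-k$ by $x_2-k$ costs at most $\eta e^{CL^2}$. Hence, up to errors smaller than any power of $N$,
$$
Ze^{-g(u)}=1+\zeta,\qquad I_j(f)=(1+\zeta)^{-n}\int\varrho_f(x-u)W_j(dx),\qquad
\zeta=\int(\varrho(x-u)-1)P_u(dx),
$$
where the integrals are restricted to $|x|_\infty\le L^2$. Proposition \ref{p4}(i) gives $\zeta\simeq0$ and (\ref{first}).

Let $\psi_0$ be smooth, equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. With the same restriction on the integral, define
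$$
\tilde I_j(f)=\psi_0(u/L)\Big(\int\varrho_f(x-u)W_j(dx)-n\zeta w_j(u)\la f\ra\Big).
$$
Expanding $(1+\zeta)^{-n}$ and using Proposition \ref{p4}(i), we get $\tilde I_j-I_j\prec N^{-1}$ and $\|\tilde I_j\|_2\prec1$.

For $x\ge k$ we have $e^{-g(u)}\phi(x-u)\le C(1+|u|)$. Indeed, this function is at most $g'(u)$ if $u\le k$, and at most $2\phi(0)$ otherwise. Its logarithmic derivative in $u$ is $(x-u)/\hs-g'(u)$. Thus, for fixed $x$, the functions of $u$ which multiply $\varrho_f$ and $\varrho-1$ in $\tilde I_j$ satisfy the conditions on $\psi$. Apply Proposition \ref{p4}(ii) and integrate over $x$. In the term with $\zeta$ the formulas for $n=1$ and $n=0$ cancel, because $\la T_1\ra=\la\dot J_1\ra=0$. Removing the cutoffs from the remaining Gaussian integral has negligible cost and gives (\ref{second}). \qed

Let us evaluate the integrals in (\ref{second}). Let $W$ be $W_0$, $W_1$ or $W_2+k\hs W_1$. It is a product of factors $e^{-g(u)}\phi(x_l-u)\pi_l(dx_l)$, where $\pi_l$ does not depend on $u$. The masses $(F_1,\dots,F_n)$ of these factors are $(1,\dots,1)$, $(h_1,1,\dots,1)$ or $(h_1,h_2,1,\dots,1)$. With $y_l=x_l-u$, the integrals of $y_l/\hs$ and $y_l^2/\hs^2-1/\hs$ against the $l$th factor are $e^{-g}(e^gF_l)'$ and $e^{-g}(e^gF_l)''$. Let $F=\prod F_l$, and let $\cD_l$ differentiate the factor $F_l$ only. The identity $[uG]_t=t[G']_t$ gives, with all averages at $t=\hq$,
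\begin{align}
\Big[\int Q_1dW\Big]&=\sum_{l<l'}T_{l,l'}\big[(g'+\cD_l)(g'+\cD_{l'})F\big]
+\sum_lT_l\Big[(g'+\cD_l)\Big(\sum_{l'\ne l}\cD_{l'}-g'\Big)F\Big],\label{Q0}\\
\Big[\int Q_{\xi_1}dW_1\Big]&=[g'']J_1^1+[g'^2]\sum_l\dot J_1^l.\label{Q1}
\end{align}

For the rest of this section $\la\cdot\ra$ is the smoothed measure, and $\nu=E\la\cdot\ra$. Let $\la\cdot\ra_\mu$ be the smoothed measure without the $\mu$th pattern, and let $\Theta_\mu\ge\Theta$ be its normalisation. The symbols $m^\mu,\hq_\mu,\hs_\mu,u_\mu,I_j^\mu,\tilde I_j^\mu$ refer to this measure and to $\xi=\xi^\mu$. Functions of $u_\mu$ are taken at $t=\hq_\mu$, and $E_\mu$ is the average over $\xi^\mu$. We apply Lemma \ref{l1} conditionally on the other patterns. If $\Theta>0$, then $\la f\ra=I_0^\mu(f)$.

Let $v$ be a vector not depending on $J^1$. The tangent field $\bar v=v-N^{-1}(v,J^1)J^1$ has divergence $-(N-1)(v,J^1)/N$ on $\Sigma_N$. If $\Theta>0$ and $f$ is $C^1$, the divergence theorem in $J^1$ gives
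\begin{equation}\label{ibp}
\frac{N-1}N\la(v,J^1)f\ra=\la(\bar v,\nabla_1f)\ra+N^{-1/2}\sum_\mu I_1^\mu\big((\xi^\mu,\bar v)f\big).
\end{equation}
Inside $I_1^\mu$ we have $S_\mu^1=k+O(\eta)$. Take for $v$ first the $i$th basis vector and then $J^2$. For $|f|\le N^C$ and any fixed $K$, on the event $\Theta\ge e^{-KN}$ we obtain
\begin{align}
\frac{N-1}N\la J_i^1f\ra&=\la(\bar v,\nabla_1f)\ra+\sum_\mu\Big(\frac{\xi_i^\mu}{\sqrt N}I_1^\mu(f)-\frac kNI_1^\mu(J_i^1f)\Big)+O_\prec(N^{-1}),\label{ibp1}\\
(N-1)\la R_{1,2}f\ra&=\la(\bar v,\nabla_1f)\ra+\sum_\mu\Big(I_2^\mu(f)+kI_1^\mu((1-R_{1,2})f)\Big)+O_\prec(N^{-1}).\label{ibp2}
\end{align}

\begin{lemma}\label{l2}
Let $U,U_\mu,Y_\mu$ $(\mu\le p\le\alpha_1N)$ be functions of the patterns with $L^r$ norms at most $C_rN^C$ for all $r$. Suppose that $U_\mu$ does not depend on $\xi^\mu$, and that for some random $\kappa\ge1$
$$
U\simeq U_\mu,\qquad Y_\mu\simeq0,\qquad U_\mu E_\mu Y_\mu\le0,\qquad \kappa U=\sum_\mu Y_\mu+O_\prec(1).
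$$
Then $U\prec1$.
\end{lemma}

\pf{Proof.}
Fix an integer $r\ge1$ and a small $\e>0$. W.o.p.\ $U^{2r}\le U^{2r-1}\sum_\mu Y_\mu+N^\e|U|^{2r-1}$. We have $EU_\mu^{2r-1}Y_\mu\le0$, and w.o.p.
$$|(U^{2r-1}-U_\mu^{2r-1})Y_\mu|\le N^{-1+\e}(1+|U|)^{2r-2}.$$
Therefore $EU^{2r}\le CN^\e(1+E|U|^{2r-1})$. H\"older's inequality gives $\|U\|_{2r}\le CN^\e$, and Markov's inequality completes the proof. \qed

\pf{Proof of Proposition \ref{p1}.}
In Steps 1 and 2, $K$ is arbitrary and $0\le p\le\alpha_1N$. Put
$$\chi=\min\{1,(K+1+N^{-1}\log\Theta)_+\},$$
and define $\chi_\mu\ge\chi$ in the same way from $\Theta_\mu$. If $\chi_\mu>0$, then $\la\cdot\ra_\mu$ is $(K+1)$-regular. On this event apply (\ref{first}) to $Z=\Theta/\Theta_\mu$ and to the functions $J_i-m_i^\mu$ and $\sqrt N(R_{1,2}-\hq_\mu)$, which are admissible after division by $3L^3$. This gives
\begin{equation}\label{loo}
\chi_\mu-\chi\prec N^{-1},\qquad m_i\simeq m_i^\mu,\qquad \hq-\hq_\mu\prec N^{-1}.
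\end{equation}

{\it Step 1: the coordinates of $m$.} On $\{\chi>0\}$, (\ref{first}) and (\ref{loo}) give $I_1^\mu(1)\simeq g'(u_\mu)$ and $I_1^\mu(J_i)\simeq m_iI_1^\mu(1)$. So (\ref{ibp1}) with $f=1$ becomes
$$
\kappa m_i=N^{-1/2}\sum_\mu\xi_i^\mu g'(u_\mu)+O_\prec(1),\qquad \kappa=1+\frac kN\sum_\mu I_1^\mu(1)\ge1.
$$
Since $g'$ is decreasing and $E\xi_i^\mu=0$, we have $m_i^\mu E_\mu\{\xi_i^\mu g'(u_\mu)\}\le0$. By (\ref{loo}), Lemma \ref{l2} applies to
$$U=\chi m_i,\qquad U_\mu=\chi_\mu m_i^\mu,\qquad Y_\mu=N^{-1/2}\chi_\mu\xi_i^\mu g'(u_\mu).$$
Thus $\max_i|m_i|\prec1$ on $\{\Theta\ge e^{-KN}\}$. As $K$ is arbitrary, the same holds on $\{\chi>0\}$.

{\it Step 2: the mean overlap.} Put $y_\mu=(h_1h_2)(u_\mu)$. On $\{\chi>0\}$, (\ref{ibp2}) with $f=1$ and (\ref{first}) give $\hq\simeq N^{-1}\sum_\mu y_\mu$. Replace the coordinates of $\xi^\mu$ by Gaussian ones, one at a time, using Taylor's formula of third order. By Step 1 and (\ref{loo}),
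$$
E_\mu y_\mu=\Psi(\hq_\mu)+O\Big(N^{-3/2}\sum_i|m_i^\mu|^3\Big)\simeq\Psi(\hq).
$$
Hence Lemma \ref{l2} applies, with $\kappa=1$, to
$$
U=\sqrt N\chi\,(\hq-\alpha\Psi(\hq)),\quad U_\mu=\sqrt N\chi_\mu(\hq_\mu-\alpha\Psi(\hq_\mu)),\quad
Y_\mu=N^{-1/2}\chi_\mu(y_\mu-E_\mu y_\mu).
$$
By Proposition \ref{p2}(i), $\hq\simeq q(p/N)$ on $\{\Theta\ge e^{-KN}\}$.

{\it Step 3: the volume.} Let $\Theta_{(j)}$ and $m_{(j)}$ correspond to the first $j$ patterns, and put $u_{(j)}=N^{-1/2}(\xi^j,m_{(j-1)})$. Since $|m_{(j-1)}|^2\le N$, the conditional expectation of $\exp(cu_{(j)}^2)$ given the earlier patterns is at most $2$. Therefore $\sum_{j\le p}u_{(j)}^2\le C_1N$ w.o.p. By Step 2 and (\ref{first}), w.o.p.\ the following holds for all $j\le p$: if $\Theta_{(j-1)}\ge e^{-KN}$, then $|m_{(j-1)}|^2/N\le(1+\bar q)/2$ and
$$\log(\Theta_{(j-1)}/\Theta_{(j)})\le\log2-g(u_{(j)})\le C_2(1+u_{(j)}^2).$$
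Neither $C_1$ nor $C_2$ depends on $K$. Choose $K=C_2(\alpha_1+C_1)$. Starting from $\Theta_{(0)}=1$, induction on $j$ gives $\Theta\ge e^{-KN}$ w.o.p. This proves the proposition for the smoothed measure.

{\it Step 4: removal of the smoothing.} W.o.p.\ the uniform measure on the solutions of all constraints but the $\mu$th is $K$-regular. Apply Proposition \ref{p4}(i) and (\ref{first}) to it. W.o.p.\ it gives the set $\{k<S_\mu\le k+\eta\}$ mass at most
$$\int_{k-\eta}^{k+\eta}\varrho(x-u)\phi(x-u)dx\le C\eta,$$
and it gives $\{S_\mu>k\}$ mass at least $e^{-CL^2}$. So the product $\prod_\mu\theta_\eta(S_\mu-k)$ equals $1$ on all of $\Omega$ except a fraction $Cp\eta e^{CL^2}$. Consequently the smoothed measure is w.o.p.\ within $e^{-\sqrt N/2}$ in total variation of the uniform measure on $\Omega$. \qed

By Step 4 it suffices to prove Theorem \ref{t2} for the smoothed measure. Fix $K$ as in Step 3. Before taking expectations we set all cavity quantities equal to zero on the negligible event $\Theta_\mu<e^{-KN}$. We need two more lemmas. The first removes the contribution of the third moment of $\xi_*$.

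\begin{lemma}\label{l3}
For all $l,l',l''\le3$, the function $\Pi=\sum_iJ_i^lJ_i^{l'}J_i^{l''}$ satisfies $\la\Pi\ra\prec\sqrt N$ and $\la\Pi\ra_\mu\prec\sqrt N$.
\end{lemma}

For a function $\Phi$ of $X=(X_{l,l'})_{l<l'\le n}$, let $\partial_{l,l'}=\partial_{l',l}$ be its partial derivatives. Put $\partial_l=\sum_{l'\ne l}\partial_{l,l'}$ and $\partial_0=\sum_{l<l'}\partial_{l,l'}$.

\begin{lemma}\label{l4}
Uniformly over $C^1$ functions with $\|\Phi\|_\infty+\|\nabla\Phi\|_\infty\le1$,
\begin{equation}\label{stein}
\nu(T_{l,l'}\Phi)\simeq A_*\nu(\partial_{l,l'}\Phi),\qquad
\nu(T_l\Phi)\simeq B_*\nu(\partial_l\Phi),\qquad
\nu(\dot q\,\Phi)\simeq C_*\nu(\partial_0\Phi).
\end{equation}
\end{lemma}

\pf{Proof of Theorem \ref{t2}.}
Positivity of the variances is part of Proposition \ref{p2}. Let $\Gamma\ge A_*I$ be the covariance matrix of $v=(v_{l,l'})$, indexed by pairs $e,e'$. Adding the relations (\ref{stein}), we get
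\begin{equation}\label{stein2}
\Big|\nu\Big(X_e\Phi-\sum_{e'}\Gamma_{e,e'}\partial_{e'}\Phi\Big)\Big|\le CN^{-1/2+\e}(\|\Phi\|_\infty+\|\nabla\Phi\|_\infty).
\end{equation}
For (\ref{TV}) it is enough to compare $\nu(\varphi(X))$ and $E\varphi(v)$, uniformly over smooth compactly supported $\varphi$ with $|\varphi|\le1$. Put $\varphi_t(x)=E\varphi(e^{-t}x+\sqrt{1-e^{-2t}}\,v)$. Then
\begin{equation}\label{OU}
\frac{d\varphi_t}{dt}=\sum_{e,e'}\Gamma_{e,e'}\partial_e\partial_{e'}\varphi_t-\sum_ex_e\partial_e\varphi_t,\qquad
\|\nabla^j\varphi_t\|_\infty\le Ce^{-t}(1+t^{-j/2})\quad(j=1,2).
\end{equation}
Apply (\ref{stein2}) to $\Phi=\partial_e\varphi_t$ and integrate over $t\ge t_0=N^{-6}$. This gives
$$|\nu(\varphi_{t_0}(X))-E\varphi(v)|\le CLN^{-1/2+\e}.$$

For $t\le t_0$ we use a crude bound on the regularity of the law of $X$. Fix $l$, and consider the matrix $G_{j,j'}=R_{j,j'}-R_{l,j}R_{l,j'}$, $j,j'\ne l$. Use (\ref{ibp}) in the replica $J^l$, with the vector $J^j$. W.o.p.\ $\sum_\mu(I_1^\mu(1)+I_2^\mu(1))\le N^{3/2}$. On this event every $C^1$ function $F$ of the overlaps satisfies
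$$
\Big|\Big\la\sum_{j'\ne l}G_{j,j'}\frac{\partial F}{\partial R_{l,j'}}\Big\ra\Big|\le N^2\|F\|_\infty.
$$
When all overlaps of distinct replicas equal $q$, we have $G_{j,j'}=s\delta_{j,j'}+qs$. Choose a smooth function $0\le\vartheta\le1$ of the overlaps, with bounded derivatives, equal to $1$ in a fixed neighbourhood of this point and supported where $G\ge(s/2)I$ for every $l$. Take $F=\vartheta\,(G^{-1})_{l',j}\Phi(X)$ and sum over $j$. We obtain $|\la\vartheta\,\partial_{l,l'}\Phi\ra|\le CN^2\|\Phi\|_\infty$. Since $|X_e|\le2\sqrt N$, (\ref{OU}) now gives
$$
|\la\vartheta\,(\varphi-\varphi_{t_0})\ra|\le CN^2\int_0^{t_0}t^{-1/2}dt\le C/N.
$$
By Propositions \ref{p1} and \ref{p3}(ii), $\nu(|X|>N^\e)$ is smaller than any power of $N$, and so is $\nu(1-\vartheta)$. This proves (\ref{TV}).

By the same tail bound, (\ref{TV}) implies that the mixed moments of $X$ and $v$ differ by $O(N^{-1/2+\e})$. In a monomial in the variables (\ref{T}) make the substitutions
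$$
T_{l,l'}\to X_{l,l'}-X_{l,j}-X_{j',l'}+X_{j,j'},\qquad T_l\to X_{l,j}-X_{j,j'},\qquad \dot q\to X_{j,j'},
$$
with new indices $j,j'$ for each factor. Averaging over the new replicas restores the monomial. In the Gaussian family, averaging over the variables $\gamma$ that carry a new index turns the same three expressions into $\gamma_{l,l'}$, $\gamma_l$ and $\gamma_0$. This proves (\ref{mom}). \qed

\pf{Proof of Lemma \ref{l3}.}
By Proposition \ref{p1}, (\ref{loo}), Proposition \ref{p3}(iii) and (\ref{first}),
$$\la\Pi\ra-\la\Pi\ra_\mu=I_0^\mu(\Pi-\la\Pi\ra_\mu)\prec1.$$
Inequality (\ref{ES}), applied to the patterns, gives $\la\Pi\ra-\nu(\Pi)\prec\sqrt N$. By the symmetry of the coordinates it remains to prove that $\nu(J_1^lJ_1^{l'}J_1^{l''})\simeq0$.

Let $f$ be a fixed polynomial in $J_1^1,\dots,J_1^n$, with partial derivatives $f_l$. Take the expectation of (\ref{ibp1}) with $i=1$. For the first term of the sum use (\ref{second}) with $\omega=\xi_1$, which needs no bound on cubic sums, and (\ref{Q1}). For the second term use (\ref{first}). By (\ref{first}) and (\ref{loo}) we may then replace $\la\cdot\ra_\mu$, $m_1^\mu$ and $\hq_\mu$ by $\la\cdot\ra$, $m_1$ and $q$. The result is
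$$
(1+\alpha[kg'-g'']_q)\,\nu(J_1^1f)\simeq\nu(f_1)+\alpha[g'^2]_q\sum_l\nu(\dot J_1^lf).
$$
By (\ref{id1}), (\ref{RS}) and the symmetry of the replicas,
$$\nu(J_1^jf)\simeq s\nu(f_j)+\frac qs\sum_{l\le n}\nu(\dot J_1^lf)\qquad(j\le n+1),$$
where $f_{n+1}=0$. Subtracting the relation for $j=n+1$ gives $\nu(\dot J_1^jf)\simeq s\nu(f_j)$. Hence $\nu(J_1^jf)\simeq s\nu(f_j)+q\sum_l\nu(f_l)$. The choice $f=1$ gives $\nu(J_1^j)\simeq0$. The choice $f=J_1^{l'}J_1^{l''}$, $j=l$, then gives the claim. \qed

\pf{Proof of Lemma \ref{l4}.}
By Proposition \ref{p1}, (\ref{loo}) and Lemma \ref{l3}, the measures $\la\cdot\ra_\mu$ satisfy the assumptions of Proposition \ref{p4}(ii) w.o.p., for every small $\e>0$. At first let $f=\Phi(X)$ depend on $n+2$ replicas. In (\ref{ibp2}),
$$
N^{-1/2}\la(\bar v,\nabla_1f)\ra=\Big\la\sum_{l\ne1}(R_{2,l}-R_{1,2}R_{1,l})\partial_{1,l}\Phi\Big\ra\simeq\la s\,\partial_{1,2}\Phi+qs\,\partial_1\Phi\ra.
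$$
Subtract from (\ref{ibp2}) the identity $Nq\la f\ra=\Psi(q)\sum_\mu I_0^\mu(f)$, and divide by $\sqrt N$. In the $\mu$th term write $1-R_{1,2}=\hs_\mu-N^{-1/2}(T_{1,2}+T_1+T_2)$, with the variables $T$ formed from $\la\cdot\ra_\mu$. Lemma \ref{l1} gives
\begin{equation}\label{main}
\nu(X_{1,2}\Phi)\simeq\nu(s\,\partial_{1,2}\Phi+qs\,\partial_1\Phi)+N^{-1/2}\sum_\mu EY_\mu,
\end{equation}
where
$$
Y_\mu=\tilde I_2^\mu(f)+k\hs_\mu\tilde I_1^\mu(f)-\Psi(q)\tilde I_0^\mu(f)-kN^{-1/2}g'(u_\mu)\la f\,(T_{1,2}+T_1+T_2)\ra_\mu.
$$
Now use (\ref{second}) with $\omega=1$ and (\ref{Q0}). The leading terms add up to $(\Psi(\hq_\mu)-\Psi(q))\la f\ra_\mu$, and $\sqrt N(\Psi(\hq_\mu)-\Psi(q))\simeq\Psi'(q)\dot q$. In the other terms $\hq_\mu$ may be replaced by $q$. The cavity averages of $fT_{l,l'}$ and $fT_l$ may be replaced by the full ones: write them as linear combinations of averages of $fX_{j,j'}$ with two new replicas, and apply (\ref{first}) to $I_0^\mu$. We get
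$$
\sqrt NE_\mu Y_\mu\simeq\Big\la f\,\Big(\Psi'(q)\dot q-k[g']_q(T_{1,2}+T_1+T_2)+\sum_{l<l'}c_{l,l'}T_{l,l'}+\sum_lc_lT_l\Big)\Big\ra,
$$
where
\begin{align*}
c_{l,l'}&=e_0+e_1\one_{1\in\{l,l'\}}+e_2\one_{2\in\{l,l'\}}+e_3\one_{\{l,l'\}=\{1,2\}},\\
c_l&=e_1+e_2-e_0+(e_3-2e_1)\one_{l=1}+(e_3-2e_2)\one_{l=2}.
\end{align*}
Substitute this in (\ref{main}), use (\ref{id1}), and relabel the replicas. For every ordered pair of distinct $j,j'\le n+2$ we obtain
\begin{equation}\label{sys}
\nu\Big(\Phi\,\Big(\frac\Lambda sT_{j,j'}+U_j^{(1)}+U_{j'}^{(2)}+U_0\Big)\Big)\simeq s\nu(\partial_{j,j'}\Phi)+qs\,\nu(\partial_j\Phi),
\end{equation}
where
\begin{align*}
U_j^{(a)}&=(\Lambda/s+2\alpha e_a)T_j-\alpha e_a\sum_{l\ne j}T_{j,l}\qquad(a=1,2),\\
U_0&=(\Lambda+D)\dot q-\alpha e_0\sum_{l<l'}T_{l,l'}-\alpha(e_1+e_2-e_0)\sum_lT_l.
\end{align*}

Now let $\Phi$ depend on the first $n$ replicas only. Then $\la\Phi T\ra=0$ for each variable $T$ with an index greater than $n$. Let $l\le n$. The pairs $(n+1,n+2)$, $(n+1,l)$ and $(l,n+1)$ in (\ref{sys}) give in turn
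\begin{equation}\label{three}
\nu(\Phi U_0)\simeq0,\qquad \nu(\Phi U_l^{(2)})\simeq0,\qquad \nu(\Phi U_l^{(1)})\simeq qs\,\nu(\partial_l\Phi).
\end{equation}
The pair $(l,l')$ then gives the first relation of (\ref{stein}). Since $2\alpha e_2=D/s$, the second relation of (\ref{three}) becomes
$$(\Lambda+D)\nu(T_l\Phi)\simeq\tfrac12DA_*\nu(\partial_l\Phi),$$
which is the second relation of (\ref{stein}). Finally, $\sum_{l\ge1}\partial_l=2\partial_0$, so the first relation of (\ref{three}) becomes
$$
(\Lambda+D)\nu(\dot q\,\Phi)\simeq\big(\alpha e_0(A_*-2B_*)+2\alpha(e_1+e_2)B_*\big)\nu(\partial_0\Phi).
$$
Here $A_*-2B_*=s^2/(\Lambda+D)$. By (\ref{id2}), the coefficient on the right equals
$$
\frac{s^2}{\Lambda+D}\Big(V+\frac{qD}s-\frac{2q^2}{s^2}+\frac D\Lambda\Big(D-\frac{q\Lambda}s\Big)\Big)=(\Lambda+D)C_*.
$$
This proves the lemma. \qed

\section{Auxiliary results}

\pf{Proof of Proposition \ref{p2}.}
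In this proof $s=1-t$, and we omit the index of $[\,\cdot\,]_t$. The equation $\cA'=\cA(\cA-x)$ gives
\begin{equation}\label{ode}
sg''=-(u-k+sg')g',\qquad h_1h_2=s(kg'-g'')=-tsg''+s(u+sg')g'.
\end{equation}
Since $[ug']=t[g'']$, we have $[h_1h_2]=s^2[g'^2]=\Psi(t)$. Next, $\partial_tg=-(g''+g'^2)/2$ and $\frac d{dt}[F]=[\partial_tF+F''/2]$. So $\Psi$ is smooth on $[0,1)$, and
\begin{equation}\label{dPsi}
\Psi'(t)=s^2[g''^2]-2s[g'^2(1+sg'')].
\end{equation}
As $\cA(x)-x_+$ is bounded, $\Psi(t)\to1/\alpha_c(k)$ when $t\to1$. The function $t-\alpha\Psi(t)$ is therefore nonpositive at $0$ and positive near $1$, and it has a zero $q$. This zero is positive if $\alpha>0$.

In terms of $\cA=\cA((k-u)/\sqrt s)$ we have $sg'^2=\cA^2$ and $-sg''=\cA'$. At any zero $q$, since $k\ge0$,
$$
1-\Lambda=\alpha E\cA'^2\le\alpha E\cA'=-\alpha s[g'']\le\alpha[h_1h_2]=q<1.
$$
By (\ref{dPsi}), $1-\alpha\Psi'(q)=\Lambda+D>0$. Since the derivative is positive at every zero, the zero is unique. By compactness it is continuous in $\alpha$. The ratio $(t-\alpha\Psi(t))/(t-q(\alpha))$ extends to a positive continuous function on $[0,1]\times[0,\alpha_1]$. This proves (i).

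Now let $t=q$ and $\alpha>0$. The first identity of (\ref{id1}) follows from (\ref{ode}), and the second was just proved. We have $e_3=[g'']+s[g''^2]$ and $e_2=[g'^2(1+sg'')]$. These give the third identity of (\ref{id1}) and the first of (\ref{id2}). Differentiating the first relation of (\ref{ode}) gives $sg'g'''=sg''^2-g'^2(1+sg'')$. The last expression in (\ref{ode}) and Gaussian integration by parts then yield
\begin{align*}
e_1&=[g''h_1h_2]=qs[g'g''']+s^2[g'^2g'']=qs[g''^2]+(s-q)e_2-s[g'^2],\\
e_0&=2qs[g'^2g'']+s^2([g'^4]-[g'^2]^2)=2q(e_2-[g'^2])+V/\alpha.
\end{align*}
Substituting $\alpha[g'^2]=q/s^2$ and $\alpha s^2[g''^2]=1-\Lambda$ gives the rest of (\ref{id2}).

Clearly $0<\Lambda<1$ and $D>0$, so $A_*,B_*>0$. To treat $C_*$, put $r=q/s=\alpha E\cA^2$ and $Y=z\cA(x_q)-\sqrt r\cA'(x_q)$. Gaussian integration by parts gives
$$EY=0,\qquad \alpha EY^2=r(2-\Lambda),\qquad \alpha E\{Y\cA^2\}=\sqrt r(2r-D).$$
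By the Cauchy--Schwarz inequality, $V>(2r-D)^2/(2-\Lambda)$. The inequality is strict because, as $z\to-\infty$, $Y$ tends to zero and $\cA^2-E\cA^2$ does not. Hence
$$V+\frac{D^2}\Lambda>\frac{(2r-D)^2}{2-\Lambda}+\frac{D^2}\Lambda\ge2r^2,$$
which means that $C_*>0$. \qed

\pf{Proof of Proposition \ref{p3}.}
(i) Let $\rho$ be the density. The bound $\rho\le e^{KN}$ is clear. Suppose that $p\ge1$ and $\rho(x)\rho(y)>0$. Since $k\ge0$, we have $x\ne-y$, and the midpoint is $w=\beta(x+y)/2$ with $\beta\ge1$. Hence $S_\mu(w)\ge(S_\mu(x)+S_\mu(y))/2$. Each constraint factor is a nondecreasing log-concave function of $S_\mu$, so $\rho(w)\ge\sqrt{\rho(x)\rho(y)}$. In the remaining cases this inequality is trivial. Following Maurey \cite{M}, apply (\ref{PL}) to $f_1=\rho e^{tF}$, $f_2=\rho e^{-tF}$ and $f_0=e^{t^2}\rho$. This is allowed because $|t|d/2-d^2/16\le t^2$. We get $\la e^{tF}\ra\la e^{-tF}\ra\le e^{2t^2}$, and Jensen's inequality gives (\ref{conc}).

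(ii) A Euclidean ball of radius $\delta\sqrt N$ has $\sigma$-measure at most $(C\delta)^{N-1}$. For small $\delta=\delta(K)$ its mass under $\la\cdot\ra$ is thus at most $1/2$. Hence $\hs=\la|\dot J|^2\ra/N\ge\delta^2/2$. Each of $\dot J_i^l,T_l,T_{l,l'}$ is centred and 2-Lipschitz in $J^l$ when the other replicas are fixed. Apply (\ref{conc}) and a union bound.

(iii) Truncate all coordinates at $\pm2N^\e$. By (ii) this changes $\Pi$ only on a set of measure $e^{-cL^6}$, and it changes $\la\Pi\ra$ negligibly. The truncated function is $CN^{1/2+2\e}$-Lipschitz in each replica. Applying (\ref{conc}) to one replica at a time, we see that it deviates from its mean by more than $N^{1/2+3\e}/2$ with probability at most $2\exp(-cN^{2\e})$. \qed

\pf{Proof of Proposition \ref{p4}.}
Here $(\cdot,\cdot)$ is bilinear on complex vectors. For $\lambda=a+\ii b\in{\bf C}^n$ with $|a|\le CL^2$ put
$$
z=N^{-1/2}\sum_l\lambda_l\dot J^l\in{\bf C}^N,\qquad M(\lambda)=\la fe^{(\xi,z)}\ra.
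$$
For all values of the replicas $|\Re z|\le CL^2$, so (\ref{subg}) gives
\begin{equation}\label{crude}
\|e^{(\xi,z)}\|_r\le e^{C_rL^4}.
\end{equation}
Call a quantity {\it negligible} if each of its $L^r$ norms is smaller than any power of $N$. By (\ref{crude}) and Minkowski's inequality, setting $f=0$ on a set of measure $Ce^{-L^5}$ changes $M$ negligibly. On the sphere $|\dot J^l|^2/N=\hs-2N^{-1/2}T_l$, so
\begin{equation}\label{quad}
\frac{(z,z)}2=\frac{\hs(\lambda,\lambda)}2+N^{-1/2}\Big(\sum_{l<l'}T_{l,l'}\lambda_l\lambda_{l'}-\sum_lT_l\lambda_l^2\Big).
\end{equation}
For small complex $w$,
\begin{equation}\label{cum}
\log Ee^{w\xi_*}=w^2/2+w^3E\xi_*^3/6+O(|w|^4).
\end{equation}

{\it Step 1: low frequencies.} We claim that for $|b|\le L^3$
\begin{equation}\label{low}
\|M(\lambda)-\la f\ra e^{\hs(\lambda,\lambda)/2}\|_r\le C_rL^CN^{-1/2}e^{\hs|a|^2/2}.
\end{equation}
We may assume that $|f|\le1$ and that $f=0$ on the exceptional set of Proposition \ref{p3}(ii). Where $f\ne0$ we then have $|z_i|\le CL^6N^{-1/2}$. By (\ref{quad}) and (\ref{cum}),
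$$Ee^{(\xi,z)}=e^{\hs(\lambda,\lambda)/2}(1+O(L^{18}N^{-1/2})).$$
This proves (\ref{low}) with $EM$ in place of $M$. Put $M_0=\la e^{(\xi,\Re z)}\ra$. For integer $r$ the same computation, with $nr$ replicas and $f=1$, gives $\|M_0\|_r\le2e^{\hs|a|^2/2}$.

Resampling $\xi_i$ adds to it an increment $d_i$, and
$$
M^{(i)}-M=d_i\la fz_ie^{(\xi,z)}\ra+O(d_i^2e^{|d_i|}L^{12}N^{-1}M_0).
$$
For a real unit vector $e$, split the next average according to whether $|(e,\dot J^l)|\le L^3$. By (\ref{conc}) and the Cauchy--Schwarz inequality,
$$
|\la f\,(e,\dot J^l)e^{(\xi,z)}\ra|\le L^3M_0+e^{-cL^6}\la e^{2(\xi,\Re z)}\ra^{1/2}.
$$
The right side does not depend on $e$, and its last term is negligible by (\ref{crude}). So the vector $\la fze^{(\xi,z)}\ra$ has length at most $CL^6N^{-1/2}M_0$ plus a negligible term. Since $\|\max_i|d_i|\|_r\le C_rL$, inequality (\ref{ES}) and H\"older's inequality give (\ref{low}).

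{\it Step 2: high frequencies.} We claim that for all $b$
\begin{equation}\label{high}
\|M(\lambda)\|_r\le\exp\{C_rL^4-c_r\min(|b|^2,N)\}.
\end{equation}
Let $\xi_*'$ be an independent copy of $\xi_*$. Since $E(\xi_*-\xi_*')^2=2$, the event $\{|\xi_*|,|\xi_*'|\le C,\ |\xi_*-\xi_*'|\ge1\}$ has positive probability for large $C$. Let $\Delta$ have the law of $\xi_*-\xi_*'$ conditioned on this event. For real $y,w$,
$$
|Ee^{(y+\ii w)\xi_*}|^2=(Ee^{y\xi_*})^2-E\{e^{y(\xi_*+\xi_*')}(1-\cos w(\xi_*-\xi_*'))\}.
$$
For $|y|\le1$ this implies
$$|Ee^{(y+\ii w)\xi_*}|\le\exp\{Cy^2-cE(1-\cos w\Delta)\}.$$
For $|y|>1$ the same bound follows from (\ref{subg}), after enlarging $C$. Write $|M|^2$ as an average over $2n$ replicas, apply this bound to each coordinate, and use Jensen's inequality in $\Delta$. We find
\begin{equation}\label{M2}
E|M|^2\le e^{CL^4}E_\Delta\Big\la\exp\Big\{-c\sum_i(1-\cos w_i\Delta)\Big\}\Big\ra,\qquad
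w=N^{-1/2}\sum_{l\le n}b_l(J^l-J^{n+l}).
\end{equation}
Let $b\ne0$. Fix $\Delta$ and all replicas except a replica $J=J^l$ for which $|b_l|$ is largest. Then $w_i\Delta=tJ_i+\beta_i$, with fixed $\beta_i$ and $|t|\ge|b|/\sqrt{nN}$. Put
$$Y_i(x)=\frac{1-\cos(tx+\beta_i)}{\min(t^2,1)}.$$
The set $\{Y_i\le\delta\}$ is covered by intervals of length $C\sqrt\delta\min(1,|t|^{-1})$, whose centres are $2\pi/|t|$ apart. Its standard Gaussian measure is therefore at most $C\sqrt\delta$. So the Gaussian mean of $e^{-Y_i/\delta}$ is at most $C\sqrt\delta$, uniformly in $t$ and $\beta_i$.

Under $\sigma$, the first $N'=\lfloor N/2\rfloor$ coordinates have a density which is bounded by $C^N$ and supported in the ball of radius $\sqrt N$. It is thus at most $C^N$ times the standard Gaussian density, with a larger $C$. By Markov's inequality,
$$
\sigma\Big\{\sum_iY_i(J_i)\le\delta N\Big\}\le(Ce)^N(C\sqrt\delta)^{N'}\le e^{-(K+1)N}
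$$
for small $\delta=\delta(K)$. This set has mass at most $e^{-N}$ under $\la\cdot\ra$. Hence the average in (\ref{M2}) is at most $e^{-N}+\exp\{-c\delta\min(|b|^2/n,N)\}$. This proves (\ref{high}) for $r=2$. The general case follows by interpolation with (\ref{crude}).

{\it Step 3: proof of (i).} For complex $w$ with $|\Re w|\le CL^2$, the transform
$$\hat\theta(w)=\int e^{-wx}\theta_\eta'(x)dx=\Big(\frac{1-e^{-w\eta/2}}{w\eta/2}\Big)^2$$
satisfies $|\hat\theta(w)|\le C\min(1,|\eta w|^{-2})$ and $\hat\theta(w)=1+O(\eta|w|)$. Fourier inversion gives, for fixed $a$,
$$
\varrho_f(y)=\int_{{\bf R}^n}e^{-\hs|a|^2/2}M(\lambda){\cal K}(\lambda,y)\prod_l\hat\theta(\lambda_l)\,db,\qquad
{\cal K}(\lambda,y)=\Big(\frac{\hs}{2\pi}\Big)^{n/2}e^{|y-\hs a|^2/2\hs-\ii(b,y)}.
$$
We use this when $|y-\hs a|\le C$, so that $|{\cal K}|\le C$. Note that $\int\prod_l|\hat\theta(\lambda_l)|db\le Ce^{n\sqrt N}$. By (\ref{high}) the region $|b|>L^3$ contributes negligibly. By (\ref{low}) we may replace $\hat\theta$ by $1$ in the remaining region. Thus
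\begin{equation}\label{inv}
\varrho_f(y)=\int_{|b|\le L^3}e^{-\hs|a|^2/2}M(\lambda){\cal K}(\lambda,y)\,db
\end{equation}
up to an error whose supremum over these $y$ is negligible. If $M$ is replaced by $e^{\hs(\lambda,\lambda)/2}$, the integral equals $1$ up to a negligible error. The cube $|y|_\infty\le2L^2$ is covered by $O(L^{2n})$ sets $\{|y-\hs a|\le C\}$ with $a\in{\bf Z}^n$, $|a|\le CL^2$. So (i) follows from (\ref{low}) and Minkowski's inequality.

{\it Step 4: proof of (ii).} A smooth partition of unity with $O(L)$ terms reduces the problem to a function $\psi$ supported in an interval of length $2$. One vector $a$ then serves in (\ref{inv}) for all the points $y=x-u$ that occur. For $|b|\le L^3$, each derivative of $u\mapsto\psi(u){\cal K}(\lambda,x-u)$ is bounded by a power of $L$. Therefore
$$
\psi(u){\cal K}(\lambda,x-u)=\int\hat\psi_\lambda(\tau)e^{\ii\tau u}d\tau,\qquad
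|\hat\psi_\lambda(\tau)|\le L^{C_j}(1+|\tau|)^{-j}\quad\mbox{for all }j.
$$
By (\ref{low}) and (\ref{inv}), up to a negligible error,
\begin{equation}\label{double}
E\{\omega\psi(u)\varrho_f(x-u)\}=\int_{|b|\le L^3}\int_{|\tau|\le N^\e}\hat\psi_\lambda(\tau)e^{-\hs|a|^2/2}\big\la f\,E\{\omega e^{(\xi,z')}\}\big\ra\,d\tau\,db,
\end{equation}
where $z'=z+\ii\tau m/\sqrt N$.

As in Step 1 we may assume that $|f|\le1$ and that $f=0$ on the exceptional sets of Proposition \ref{p3}(ii) and (iii). Then $|z_i'|\le CN^{-1/2+2\e}$ where $f\ne0$. Put ${\cal G}=e^{\hs(\lambda,\lambda)/2-\hq\tau^2/2}$. By (\ref{quad}) and (\ref{cum}), $Ee^{(\xi,z')}={\cal G}\,(1+O(N^{-1/2+6\e}))$. Hence
\begin{equation}\label{ex1}
E\{\xi_1e^{(\xi,z')}\}=(z_1'+O(|z_1'|^2))Ee^{(\xi,z')}
={\cal G}\Big(N^{-1/2}\Big(\ii\tau m_1+\sum_l\lambda_l\dot J_1^l\Big)+O(N^{-1+C\e})\Big).
\end{equation}
For $\omega=1$, expand $\sum_iz_i'^3$ into sums $\Pi$ as in Proposition \ref{p3}(iii). Each mean $\la\Pi\ra$ has the form $\sum_i\la J_i^lJ_i^{l'}J_i^{l''}\ra$. By the additional assumption, $\sum_iz_i'^3=O(N^{-1+6\e})$. So (\ref{quad}) and (\ref{cum}) give
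\begin{equation}\label{ex0}
Ee^{(\xi,z')}={\cal G}\Big(1+N^{-1/2}\Big(\sum_{l<l'}T_{l,l'}\lambda_l\lambda_{l'}+\sum_lT_l(\ii\tau\lambda_l-\lambda_l^2)\Big)+O(N^{-1+C\e})\Big).
\end{equation}
Since $|{\cal G}|\le e^{\hs|a|^2/2}$, the error terms contribute $O(N^{-1+C\e})$ to (\ref{double}).

Let $\phi_0$ be the centred Gaussian density of variance $\hq$. The main terms of (\ref{ex1}) and (\ref{ex0}) are exactly
$$
\int e^{\ii\tau u+(\lambda,y)}\big(E\omega+N^{-1/2}Q_\omega(u,y)\big)\phi_0(u)\prod_l\phi(y_l)\,du\,dy,
$$
because multiplication by $\ii\tau$ and by $\lambda_l$ corresponds to applying $-\partial/\partial u$ and $-\partial/\partial y_l$ to the Gaussian density. For these terms we may restore the original $f$ and extend the integration in (\ref{double}) to all $b$ and $\tau$, at negligible cost. Fourier inversion then gives the formula in (ii). The case $n=0$ is the same, without the variables $\lambda$. \qed

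\end{document}
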